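# The Gradient Complexity of Transferring Optimality via Homotopy Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A homotopy method carries a local minimizer from a source task to a target task through a sequence of intermediate training problems. Gargiani et al. (2020a) proved that SGD tracks this minimizer in mean square under local strong convexity, but their guarantee needs at least half of the $N$ training samples in every batch. We obtain the same tracking guarantee without this restriction, and we prove lower bounds for all randomized first-order methods. When only the variance of the sample gradients is bounded, the two bounds determine the cost of following the path to a small accuracy $r$, up to absolute constants and for every $N$. They also match for every modulus of continuity of the gradient noise, provided that the noise does not force a full pass over the data at each step. For smooth losses the optimal cost of a homotopy step grows like $\sqrt N$ rather than $N$. For large $N$ the whole path then costs order $r^{-2}$, as a single task does, whereas stochastic tracking bounds give $r^{-3}$.

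## 1 Introduction

Homotopy methods solve a hard problem by deforming a solved one into it, warm-starting a local solver along the way. Gargiani et al. (2020a) used them to transfer trained parameters between data distributions. Their main result, Theorem 4.12, shows that SGD keeps the mean squared distance to the moving minimizer below $r^2$, assuming strong convexity only in a ball of radius $B$ around it. To keep the iterates in this ball, the theorem requires nearly exact gradients, and it does not say how much work tracking really needs.

We study this question by counting evaluations of single-sample gradients. Sections 2 and 3 review earlier work and fix the setting. We then make three contributions.

1. We give a homotopy method that tracks an $r$-optimal solution under local assumptions, with no bound on individual gradients and no batch size tied to $N$ (Theorem 4.7).
2. We prove lower bounds for all randomized methods, including those that visit the tasks in any order (Theorem 4.8).
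3. We deduce the exact order of the cost of following the whole path for arbitrary, Lipschitz and Hölder gradient noise (Section 5).

The table compares costs for the whole path. Here $\delta$ bounds the speed of the minimizer, $\mu$ is the strong convexity constant, $\kappa$ is the condition number and $\sigma^2$ is the variance. We write $s_r=\sigma^2/(\mu r)^2$ and $n_r=\min\{N,s_r\}$. The parameter ranges are given in Corollary 5.1.

| Result | Strong convexity | Sample gradients |
|---|---|---|
| Gargiani et al. (2020a) | local | at least order $\frac\delta r N(\kappa+B^2/r^2)$ |
| Cutler et al. (2023) | global | $O\big(\frac\delta r(\kappa+s_r)\big)$ |
| This work, bounded variance | local | $\Theta\big(\frac\delta r(\sqrt\kappa+\min\{N\sqrt\kappa,s_r\})\big)$ |
| This work, $\bar L$-Lipschitz noise | local | $\Theta\big(n_r+\frac\delta r(\sqrt\kappa+\frac{\bar L}\mu\sqrt{n_r})\big)$ |

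## 2 Related Work

**Homotopy Methods and Solution Paths.** Hazan et al. (2016) analyze a homotopy based on smoothing. Gargiani et al. (2020b) replace local strong convexity by a Polyak–Łojasiewicz inequality that is assumed in expectation along the iterates. Dong et al. (2025) learn smooth solution paths from exact gradients of globally strongly convex objectives. Mavrothalassitis et al. (2024) use variance reduction to follow the minimizers of growing prefix sums.

**Tracking under Drift.** The closest stochastic guarantee we know is Theorem 3 of Cutler et al. (2023). Applying it to $n$ steps with drift $\delta/n$ gives the second row of the table. For exact gradients and global strong convexity, Madden et al. (2021) identified the role of $\sqrt\kappa$. Sahu et al. (2026) give tracking bounds for SGD with momentum and lower bounds on dynamic regret. These works do not evaluate one sample on two different tasks. A homotopy permits this, and it is the source of our gain for continuous noise.

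**Tools.** Our inner solver is restarted accelerated SGD (Lan, 2012; Ghadimi & Lan, 2013) with a control variate (Johnson & Zhang, 2013). Under global convexity, restarts alone give the upper bound in the third row; what is new there is locality and the lower bound. Our gradient estimator is a binary-tree form of SPIDER (Fang et al., 2018), as used for privacy by Asi et al. (2021) and Arora et al. (2023). Its batch sizes follow multilevel Monte Carlo (Heinrich & Sindambiwe, 1999; Giles, 2008), where three regimes like those of Corollary 5.1(c) are familiar. Majority selection is due to Nemirovski & Yudin (1983).

The lower bounds build on Gaussian average-case analysis (Traub et al., 1988), the chain of Nesterov (2004) and smoothed maxima (Guzmán & Nemirovski, 2015). They also use random rotations with dead zones (Woodworth & Srebro, 2016) and randomly hidden links (Arjevani et al., 2023).

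## 3 Background

The source task $\lambda=0$ and the target task $\lambda=1$ are joined by

$$H(\theta,\lambda)=\frac1N\sum_{j=1}^N\ell_j(\theta,\lambda),\qquad\theta\in\mathbb R^d,\ \lambda\in[0,1].$$

Each $\ell_j$ is differentiable in $\theta$ and may be non-convex. Gradients are always taken in $\theta$.

Let $\theta^*(\lambda)$ be a path of local minimizers. For an integer $\gamma\ge1$, put $\lambda_i=i/\gamma$ and $\theta_i^*=\theta^*(\lambda_i)$. Given $\theta_0$ near $\theta^*_0$, the goal is to return $\theta_1,\dots,\theta_\gamma$ with

$$\mathbb E\|\theta_i-\theta_i^*\|^2\le r^2,\qquad i=1,\dots,\gamma.\tag{1}$$

A *query* $(j,\theta,\lambda)$ returns $\ell_j(\theta,\lambda)$ and $\nabla\ell_j(\theta,\lambda)$. Methods may be adaptive and randomized, and they know the parameters in the assumptions below. The *cost* of a method is the largest number of queries it makes.

We write $\mathcal B(x,R)$ for a closed ball and $\Pi_X$ for the projection onto $X$. Unless stated otherwise, $O$, $\Theta$, $\lesssim$ and $\asymp$ hide absolute constants.

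## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 4.1** (local curvature). *For every $\lambda$, the function $H(\cdot,\lambda)$ is $\mu$-strongly convex and $L$-smooth on $\mathcal B(\theta^*(\lambda),B)$, and $\nabla H(\theta^*(\lambda),\lambda)=0$. We set $\kappa=L/\mu$.*

**Assumption 4.2** (regular path). *The map $\theta^*$ is $\delta$-Lipschitz.*

Let $\mathcal T$ be the tube of pairs $z=(\theta,\lambda)$ with $\|\theta-\theta^*(\lambda)\|\le B$. Define

$$\operatorname{dist}(z,z')=\|\theta-\theta'\|+\delta|\lambda-\lambda'|,\qquad\mathsf n_j(z)=\nabla\ell_j(z)-\nabla H(z).$$

**Assumption 4.3** (local noise). *There are $\sigma>0$ and a nondecreasing $\omega:(0,\infty)\to(0,2\sigma]$, with $\omega(t)/t$ nonincreasing, such that for all distinct $z,z'\in\mathcal T$,*

$$\frac1N\sum_j\|\mathsf n_j(z)\|^2\le\sigma^2,\qquad\frac1N\sum_j\|\mathsf n_j(z)-\mathsf n_j(z')\|^2\le\omega(\operatorname{dist}(z,z'))^2.$$

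**Remark 4.4.** For $\omega\equiv2\sigma$ the second inequality follows from the first. The bound $\|\nabla\ell_j\|\le\nu$ of Gargiani et al. (2020a) therefore implies Assumption 4.3 with $\sigma=\nu$. Assumptions 4.1 and 4.2 are theirs, stated for all $\lambda$ rather than on one grid.

Throughout, $h=\delta/\gamma$ is the bound on the motion of the minimizer in one step. Our results are expressed through

$$\psi(t)=\min\Big\{\frac{\omega(t)}{\mu r},\sqrt N\Big\},\qquad I=I(h,r)=\sqrt\delta\int_h^{2\delta}\frac{\psi(t)}{t^{3/2}}\,dt.$$

### 4.2 Fundamental Theoretical Preliminaries

Let $D_b(z,z')$ be the average of $\nabla\ell_j(z)-\nabla\ell_j(z')$ over $b$ fresh independent uniform indices. Whenever a batch size is at least $N$, we use the exact average over all samples instead.

**The corrector.** The inputs are $\lambda$, a closed convex set $X$, a point $w\in X$, an estimate $\hat g$ of $\nabla H(w,\lambda)$, the scale $h$ and a number of rounds $J$. Set

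$$T=\lceil8\sqrt\kappa\rceil,\qquad a_k=\frac k{4L},\qquad A_k=\frac{k(k+1)}{8L}.$$

Round $s=1,\dots,J$ uses the batch size $b=\lceil4^sT^3\omega(h)^2/(Lh)^2\rceil$. It starts with $x_0=u_0$ equal to the output of the previous round, or to $w$ if $s=1$. For $k=1,\dots,T$ it computes

$$y_k=\frac{A_{k-1}x_{k-1}+a_ku_{k-1}}{A_k},\qquad g_k=\hat g+D_b\big((y_k,\lambda),(w,\lambda)\big),$$

$$u_k=\Pi_X(u_{k-1}-a_kg_k),\qquad x_k=\frac{A_{k-1}x_{k-1}+a_ku_k}{A_k},$$

and it outputs $x_T$.

**Proposition 4.5.** *Fix inputs with $\theta^*(\lambda)\in X\subseteq\mathcal B(\theta^*(\lambda),B)$, and let $e=\hat g-\nabla H(w,\lambda)$. The final output $x$ satisfies*

$$\big(\mathbb E\|x-\theta^*(\lambda)\|^2\big)^{1/2}\le2^{-J}\big(h+\|w-\theta^*(\lambda)\|\big)+2\|e\|/\mu.$$

*For any inputs, the cost is $O\big(J\sqrt\kappa+\min\{NJ\sqrt\kappa,\ 4^J\omega(h)^2/(\mu h)^2\}\big)$.*

*Proof.* Given in Appendix A.1. □

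**The dyadic estimator.** For $i\ge1$, let $2^{q(i)}$ be the largest power of two dividing $i$, and let $\pi(i)=i-2^{q(i)}$. For $0\le q\le\lfloor\log_2\gamma\rfloor$, set

$$h_q=2^qh,\qquad\hat I=\sum_q\psi(h_q)\sqrt{\delta/h_q},\qquad b_q=\Big\lceil\Gamma\hat I\,\psi(h_q)\sqrt{h_q/\delta}\Big\rceil,$$

where $\Gamma=3\cdot10^5$. Points $z_0,\dots,z_\gamma$ arrive in order, and each may depend on earlier samples. We let $\hat g_0$ be a mini-batch gradient at $z_0$ with batch size $\lceil\Gamma s_r\rceil$, and

$$\hat g_i=\hat g_{\pi(i)}+D_{b_{q(i)}}(z_i,z_{\pi(i)}).\tag{2}$$

**Proposition 4.6.** *Let $e_i=\hat g_i-\nabla H(z_i)$. There are deterministic $V_q\ge0$ with $\sum_qV_q\le\mu^2r^2/\Gamma$ such that the following holds. Given the past up to the choice of $z_i$, the increment $e_i-e_{\pi(i)}$ has mean zero. If $z_i,z_{\pi(i)}\in\mathcal T$, its conditional second moment is at most*

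$$V_{q(i)}\big(1+\operatorname{dist}(z_i,z_{\pi(i)})^2/h_{q(i)}^2\big).$$

*If $z_0\in\mathcal T$, then $\mathbb E[\|e_0\|^2\mid z_0]\le\mu^2r^2/\Gamma$. The estimate $\hat g_0$ costs $O(1+n_r)$, and all the others together cost $O(\gamma+I^2)$.*

*Proof.* Given in Appendix A.2. □

### 4.3 Main Theoretical Contributions

Mean-square bounds do not keep the iterates in the tube, and outside the tube nothing is assumed. Our method therefore has two passes. A coarse pass locates the tube with high probability. A fine pass then works inside the balls that the coarse pass provides.

**Algorithm 1** (Dyadic Homotopy Method)

*Coarse pass.* If $\delta\le B/4$, set $X_i=\mathcal B(\theta_0,B/2)$ for all $i$ and go to the fine pass. Otherwise set

$$\gamma'=\lceil4\delta/B\rceil,\qquad h'=\delta/\gamma',\qquad K=\lceil\log(48\gamma'\delta^2/r^2)\rceil,\qquad\bar\theta_0=\theta_0.$$

Start $K$ dyadic estimators at $(\theta_0,0)$, with independent samples and with $(\gamma',h',h')$ in place of $(\gamma,h,r)$. For $t=1,\dots,\gamma'$:

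1. Update every estimator at $(\bar\theta_{t-1},t/\gamma')$.
2. For each estimator $a$, run the corrector at $\lambda=t/\gamma'$ from $\bar\theta_{t-1}$, with $X=\mathcal B(\bar\theta_{t-1},2h')$, scale $h'$ and $J=7$. Call the output $x^a$.
3. Let $\bar\theta_t$ be the first $x^a$ that has more than $K/2$ of the outputs within distance $2h'/3$. If there is none, set $\bar\theta_t=\bar\theta_{t-1}$.

Set $X_i=\mathcal B(\bar\theta_{\lfloor\gamma'\lambda_i\rfloor},B/2)$.

*Fine pass.* Start a new dyadic estimator at $z_0=(\theta_0,0)$. For $i=1,\dots,\gamma$:

1. Set $w_i=\Pi_{X_i}(\theta_{i-1})$ and $z_i=(w_i,\lambda_i)$, and compute $\hat g_i$ by (2).
2. Let $\theta_i$ be the output of the corrector with inputs $\lambda_i,X_i,w_i,\hat g_i,h$ and $J=\lceil\log_2(12h/r)\rceil$.

To state the cost, put $\Lambda=\log(2h/r)$ and

$$Q=\gamma\sqrt\kappa\,\Lambda+n_r+I^2,\qquad R=\gamma\min\Big\{N\sqrt\kappa\,\Lambda,\ \frac{\omega(h)^2}{\mu^2r^2}\Big\}.$$

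**Theorem 4.7.** *Let Assumptions 4.1–4.3 hold, and let $0<r\le h\le B/8$. Suppose that $\|\theta_0-\theta_0^*\|\le B/8$ almost surely and $\mathbb E\|\theta_0-\theta_0^*\|^2\le h^2$. Then Algorithm 1 achieves (1) at cost*

$$O\Big(\Big(1+\frac hB\log\frac{2\delta}r\Big)(Q+R)\Big).$$

*With $K=1$ and full batches, it achieves (1) at cost $O(\gamma N\sqrt\kappa\,\Lambda)$.*

*Proof.* Given in Appendix B. □

**Theorem 4.8.** *Let $\kappa\ge5$, $\gamma\ge2$ and $h\ge200r$. Suppose that a method achieves (1), in every dimension, on all instances that satisfy Assumptions 4.1–4.3 and $\|\theta_0-\theta_0^*\|\le7r$. Then its cost $n$ satisfies $n\gtrsim Q$. If $\omega\equiv2\sigma$, then also $n\gtrsim\gamma\min\{N\sqrt\kappa,s_r\}$.*

*Proof.* Given in Appendix C. □

Integrating over $[h,2h]$ gives $I\ge\psi(h)\sqrt\gamma/2$. Hence $R\le4I^2$ whenever $\omega(h)\le\sqrt N\mu r$. If also $h\log(2\delta/r)\le B$, then in the common range of the two theorems **the optimal cost is $\Theta(Q)$, for every modulus $\omega$.**

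**Remark 4.9** (comparison). Let $r\le B/8$. Theorem 4.12 of Gargiani et al. (2020a) runs $k$ SGD iterations per step, with step size $\alpha\le1/L$, batch size $M$ and a second-moment bound $C^2$. Strong convexity at the boundary of the ball forces $\nu,C\ge\mu B$. Their hypotheses therefore imply

$$\frac{N-M}N\le\frac{\mu B}{2\nu}\le\frac12,\qquad\alpha\mu\le\frac{2r^2}{B^2},\qquad1+\frac hr\le(1-2\alpha\mu)^{-k/2}.$$

Every run that their theorem certifies thus costs

$$\gamma kM\gtrsim\gamma N(\kappa+B^2/r^2)\log(1+h/r).$$

This exceeds even the full-batch bound of Theorem 4.7 by a factor of order at least $\sqrt\kappa+B/r$.

## 5 The Cost of Transferring Optimality

We now ask for an estimate of the whole path with mean squared error at most $r^2$ at every $\lambda\in[0,1]$, starting within $7r$ of $\theta_0^*$. Let $\mathrm{Cost}(r)$ be the least cost that suffices in every dimension.

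**Corollary 5.1.** *Let $\kappa\ge5$, $\delta\ge400r$ and $112\,r\log(\delta/r)\le B$.*

*(a) If $\omega\equiv2\sigma$, then for all $N$ and $\sigma$,*

$$\mathrm{Cost}(r)\asymp\frac\delta r\big(\sqrt\kappa+\min\{N\sqrt\kappa,s_r\}\big).$$

*(b) If $\omega(t)=\min\{\bar Lt,2\sigma\}$ and $\bar L\le\mu\sqrt{n_r}$, then*

$$\mathrm{Cost}(r)\asymp n_r+\frac\delta r\Big(\sqrt\kappa+\frac{\bar L}\mu\sqrt{n_r}\Big).$$

*(c) If $\omega(t)=2\sigma\min\{1,(t/\delta)^\beta\}$ with $0\le\beta\le1$, and $N\ge4s_r$, then, with constants depending on $\beta$,*

$$\mathrm{Cost}(r)\asymp\frac\delta r\sqrt\kappa+\frac{\sigma^2}{\mu^2r^2}\cdot\begin{cases}(\delta/r)^{1-2\beta},&\beta<1/2,\\ \log^2(\delta/r),&\beta=1/2,\\ 1,&\beta>1/2.\end{cases}$$

*Proof.* Given in Appendix D. □

The homotopies of Gargiani et al. (2020a) interpolate the labels, or both the inputs and the labels, of each sample. If the network and the loss are twice continuously differentiable, the sample gradients are Lipschitz on the compact tube. The modulus then has the form in part (b).

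## 6 Conclusions

Local tracking does not require nearly exact gradients, and its sampling cost is governed by one integral of the modulus of the noise.

The result has limits. We replace plain SGD by a solver that uses the problem parameters. We restrict the step $h$ and the initial error to $B/8$, whereas the earlier theorem allows larger fractions of $B$. The constants are large, we report no experiments, and the lower bounds use high dimension.

Two gaps remain. When $h\log(2\delta/r)>B$, we do not know whether the extra logarithm is needed. When $\omega(h)>\sqrt N\mu r$, our bounds can differ by a further factor of up to $\sqrt\kappa\,\Lambda$ for general $\omega$, and up to $\Lambda$ for $\omega\equiv2\sigma$.

## A Local Error Bounds

The monotonicity properties of $\omega$ give, for all $t,t'>0$,

$$\omega(t)^2\le\omega(t')^2(1+t^2/t'^2).\tag{3}$$

### A.1 Proof of Proposition 4.5

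Write $\theta^*=\theta^*(\lambda)$ and $f=H(\cdot,\lambda)+\langle e,\cdot\rangle$, and let $x^\circ$ minimize $f$ over $X$. Optimality gives $\langle\nabla H(x^\circ,\lambda)+e,\theta^*-x^\circ\rangle\ge0$. Strong convexity then yields $\|x^\circ-\theta^*\|\le\|e\|/\mu$.

Set $D^2=h^2+\|w-x^\circ\|^2$. The error $\xi_k=g_k-\nabla f(y_k)$ is conditionally centered. By (3), its conditional second moment is at most

$$\frac{2\omega(h)^2}{bh^2}\big(D^2+\|y_k-x^\circ\|^2\big).\tag{4}$$

Since $La_k^2/(2A_k)\le1/4$, smoothness and convexity on $X$ give

$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+a_kf(x^\circ)+a_k\langle\nabla f(y_k),u_k-x^\circ\rangle+\tfrac14\|u_k-u_{k-1}\|^2.$$

The projection step gives

$$2a_k\langle g_k,u_k-x^\circ\rangle\le\|u_{k-1}-x^\circ\|^2-\|u_k-x^\circ\|^2-\|u_k-u_{k-1}\|^2.$$

Let $\Phi_k=A_k(f(x_k)-f(x^\circ))+\frac12\|u_k-x^\circ\|^2$. Combining these two inequalities with Young's inequality,

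$$\Phi_k\le\Phi_{k-1}-a_k\langle\xi_k,u_{k-1}-x^\circ\rangle+a_k^2\|\xi_k\|^2.$$

Suppose that round $s$ starts with $\mathbb E\|u_0-x^\circ\|^2\le\Delta:=4^{1-s}D^2$, as it does for $s=1$. We claim that $\mathbb E\Phi_k\le(1+k/T)\Delta/2$ for $0\le k\le T$. This is clear for $k=0$.

Assume the claim for all indices below $k$. The point $y_k$ is a fixed convex combination of $u_0,\dots,u_{k-1}$, so $\mathbb E\|y_k-x^\circ\|^2\le2\Delta\le2D^2$. By (4) and the choice of $b$,

$$a_k^2\,\mathbb E\|\xi_k\|^2\le\frac{T^2}{16L^2}\cdot\frac{6\omega(h)^2D^2}{bh^2}\le\frac\Delta{2T}.$$

This proves the claim.

Since $A_T\ge8/\mu$, strong convexity gives $\mathbb E\|x_T-x^\circ\|^2\le\Delta/4$. After $J$ rounds, $\mathbb E\|x-x^\circ\|^2\le4^{-J}D^2$. The error bound follows from the triangle inequality and $D\le h+\|w-\theta^*\|+\|e\|/\mu$.

Each round costs $2T\min\{b,N\}$. Summing over the rounds and using $T^4/L^2\lesssim\mu^{-2}$ gives the cost. □

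### A.2 Proof of Proposition 4.6

Put $V_q=0$ if $b_q\ge N$, and $V_q=\omega(h_q)^2/b_q$ otherwise. The increment $e_i-e_{\pi(i)}$ is the sampling error of the last term in (2). Its moment bounds follow from Assumption 4.3 and (3).

We always have $b_q\ge\psi(h_q)^2$. So $b_q<N$ implies $\omega(h_q)=\mu r\psi(h_q)$, and in both cases

$$V_q\le\frac{\mu^2r^2}\Gamma\cdot\frac{\psi(h_q)\sqrt{\delta/h_q}}{\hat I}.$$

These bounds sum to $\mu^2r^2/\Gamma$.

At most $\delta/h_q$ indices have level $q$, so the updates cost at most $2\sum_qb_q\delta/h_q\le2\Gamma\hat I^2+4\gamma$. Integrating over each $[h_q,2h_q]$ shows that $\hat I\le2I$. The statements about $\hat g_0$ follow from its batch size. □

## B Proof of Theorem 4.7

### B.1 The Coarse Pass

Assume $\delta>B/4$, so that $B/8<h'\le B/4$. Let $\mathcal G_t$ be the event that $\|\bar\theta_s-\theta^*(s/\gamma')\|\le h'$ for all $0\le s\le t$. Then $\mathcal G_{-1}$ and $\mathcal G_0$ have probability one.

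On $\mathcal G_{t-1}$, the points given to the estimators up to step $t$ are within $2h'$ of the path. The two points of a level-$q$ update are therefore at distance at most $4h'+2\cdot2^qh'\le6\cdot2^qh'$. The hypothesis of Proposition 4.5 also holds at step $t$, because $4h'\le B$.

The $K$ estimators share these points, so their errors $e_t^a$ are dependent. To handle this, define for $y\ge0$

$$U_t(y)=\mathbb E\Big[\mathbf 1_{\mathcal G_{t-1}}\prod_{a=1}^K\big(y+\|e_t^a\|^2\big)\Big].$$

Given the past, the $K$ increments at step $t$ are independent and centered. On $\mathcal G_{t-1}$ their second moments are at most $37V_{q(t)}$. Hence $U_t(y)\le U_{\pi(t)}(y+37V_{q(t)})$. The levels of $t,\pi(t),\pi(\pi(t)),\dots$ are distinct, and $U_0(y)\le(y+\mu^2h'^2/\Gamma)^K$. It follows that

$$U_t(y)\le(y+38\mu^2h'^2/\Gamma)^K.\tag{5}$$

Let $Z=\prod_a\big(1+900\|x^a-\theta^*(t/\gamma')\|^2/h'^2\big)$. Given the past and the updated estimators, the corrector runs are independent. On $\mathcal G_{t-1}$, Proposition 4.5 bounds the conditional mean of the $a$-th factor by

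$$1+900\Big(18\cdot4^{-7}+\frac{8\|e_t^a\|^2}{\mu^2h'^2}\Big)\le2+\frac{7200\|e_t^a\|^2}{\mu^2h'^2}.$$

Since $7200\cdot38\le\Gamma$, inequality (5) gives $\mathbb E[\mathbf 1_{\mathcal G_{t-1}}Z]\le3^K$.

Suppose more than $K/2$ outputs are within $h'/3$ of the minimizer. Then step 3 finds a point. That point is within $2h'/3$ of one of these outputs, hence within $h'$ of the minimizer. In the opposite case $Z\ge10^K$. Markov's inequality now gives $\mathbb P(\mathcal G_{t-1}\setminus\mathcal G_t)\le e^{-K}$. So $\mathcal G=\mathcal G_{\gamma'}$ satisfies

$$\mathbb P(\mathcal G^c)\le r^2/(48\delta^2).$$

On $\mathcal G$, the center of $X_i$ is within $2h'\le B/2$ of $\theta_i^*$. Therefore

$$\theta_i^*\in X_i\subseteq\mathcal B(\theta_i^*,B)\quad\text{for all }i.\tag{6}$$

If $\delta\le B/4$, then (6) holds almost surely, and we let $\mathcal G$ be the whole space.

### B.2 The Fine Pass

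Write $\|Y\|_{\mathcal G}=(\mathbb E[\mathbf 1_{\mathcal G}\|Y\|^2])^{1/2}$ and $w_0=\theta_0$. The event $\mathcal G$ is determined before the fine pass draws any sample.

Assume that $\|\theta_s-\theta_s^*\|_{\mathcal G}\le h$ for all $s<i$, which holds for $i=1$. By (6) and nonexpansiveness of projections, $\|w_s-\theta_s^*\|_{\mathcal G}\le2h$ for $s\le i$. Hence $\|\operatorname{dist}(z_s,z_{\pi(s)})\|_{\mathcal G}\le6h_{q(s)}$ for $1\le s\le i$.

We sum the orthogonal increments of Proposition 4.6 along $i,\pi(i),\dots,0$ and obtain $\|e_i\|_{\mathcal G}^2\le38\mu^2r^2/\Gamma$. Proposition 4.5, applied conditionally, gives

$$\|\theta_i-\theta_i^*\|_{\mathcal G}\le3h2^{-J}+2r\sqrt{38/\Gamma}\le r/2.$$

This closes the induction.

It remains to consider $\mathcal G^c$, which occurs only if $B<4\delta$. On every run, $\|\bar\theta_t-\theta_0\|\le2h'\gamma'=2\delta$ and $\theta_i\in X_i$. Thus $\|\theta_i-\theta_i^*\|\le B/2+2\delta+B/8+\delta\le6\delta$, and

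$$\mathbb E\|\theta_i-\theta_i^*\|^2\le r^2/4+36\delta^2\,\mathbb P(\mathcal G^c)\le r^2.$$

### B.3 The Cost

By Propositions 4.5 and 4.6, the fine pass costs $O(Q+R)$.

For the coarse pass put $\tau=h/h'\le\min\{1,8h/B\}$, so that $\gamma'=\tau\gamma$. For all $t>0$,

$$\omega(t)/h'\le\omega(\tau t)/h\le\omega(\tau t)/r.$$

A change of variables gives $I(h',h')^2\le\tau I(h,r)^2$. Taking $t=h'$ gives $\omega(h')/h'\le\omega(h)/r$. Apart from its first batch, each of the $K$ copies therefore costs $O(\tau(Q+R))$.

All first batches are taken at the same point. If we store the answers, they cost at most

$$\min\{N,K\lceil\Gamma\tau^2s_r\rceil\}\lesssim K+(1+K\tau)n_r.$$

Since $K\le K\tau\gamma$ and $K\lesssim\log(2\delta/r)$, the stated bound follows.

With $K=1$ and full batches, each coarse output is within $3h'/128$ of the minimizer, so $\mathcal G$ holds almost surely. The cost is then $O(\gamma N\sqrt\kappa\,\Lambda)$. □

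## C Proof of Theorem 4.8

We take $\theta_0=0$. Section C.1 proves $n\gtrsim n_r+I^2$, and Section C.3 proves $n\gtrsim\gamma\sqrt\kappa\,\Lambda$. Together these give $n\gtrsim Q$. Section C.4 proves the last assertion.

### C.1 The Sampling Term

Put $\tilde\omega=\mu r\psi$ and $\tilde\sigma=\mu r\sqrt{n_r}$. Then $\tilde\omega\le2\tilde\sigma$, and $\tilde\omega$ has the same monotonicity properties as $\omega$. Define

$$\varphi_0=1,\qquad\varphi_k(\lambda)=\sqrt2\cos\big(\pi k(\lambda-\tfrac1{2\gamma})\big)\quad(1\le k<\gamma).$$

These functions are orthonormal for the uniform distribution on $\lambda_1,\dots,\lambda_\gamma$.

**Lemma C.1.** *There are $\alpha_0,\dots,\alpha_{\gamma-1}\ge0$ such that, for $\lambda\ne\lambda'$,*

$$\sum_k\alpha_k^2\le\frac{\tilde\sigma^2}4,\qquad\sum_k\alpha_k^2\big(\varphi_k(\lambda)-\varphi_k(\lambda')\big)^2\le\frac{\tilde\omega(\delta|\lambda-\lambda'|)^2}2,$$

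*and $S:=\sum_k\alpha_k\gtrsim\tilde\sigma+\mu rI$.*

*Proof.* For $0\le q<\lfloor\log_2\gamma\rfloor$, let $w_q=\tilde\omega(\delta2^{-q})$ and $x_q=2^{q/2}w_q$. The intervals $[\delta2^{-q-2},\delta2^{-q+1}]$ cover $[h,2\delta]$, so $\mu rI\le8\sum_qx_q$.

Call $g$ a *peak* if $x_q\le2^{|q-g|/4}x_g$ for all $q$. Given $q$, choose $g$ to maximize $2^{-|q-g|/4}x_g$. By the triangle inequality $g$ is a peak, and $x_q\le2^{-|q-g|/4}x_g$. Thus $\sum_qx_q\lesssim\sum_{g\text{ peak}}x_g$.

For peaks $g<g'$, the definition gives

$$w_{g'}\le2^{-(g'-g)/4}w_g,\qquad2^gw_g\le2^{-(g'-g)/4}\,2^{g'}w_{g'}.$$

Hence $\sum_{g\text{ peak}}w_g^2\lesssim\tilde\sigma^2$. Splitting the peaks at $2^gu=1$ and summing two geometric series, we also get, for $u>0$,

$$\sum_{g\text{ peak}}w_g^2\min\{1,4^gu^2\}\lesssim\max_gw_g^2\min\{1,4^gu^2\}\le\tilde\omega(\delta u)^2.$$

The last inequality uses both monotonicity properties.

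Set $\alpha_0=c_0\tilde\sigma$. For each peak $g$ and $2^g\le k<2^{g+1}$, set $\alpha_k=c_02^{-g/2}w_g$. Let the other $\alpha_k$ vanish. The band of $g$ contributes $c_0x_g$ to $S$ and $c_0^2w_g^2$ to $\sum_k\alpha_k^2$. On this band,

$$(\varphi_k(\lambda)-\varphi_k(\lambda'))^2\lesssim\min\{1,4^g|\lambda-\lambda'|^2\}.$$

A small absolute constant $c_0$ gives all three claims. □

**The instance.** Discard the indices with $\alpha_k=0$. Put $p_k=9\mu^2r^2\alpha_k/S$. Draw independent vectors $U_k,\xi_{jk}\sim\mathcal N(0,d^{-1}\mathrm{Id}_d)$, and set $m_k=\sqrt{p_k}\,U_k$. Define

$$Y_j(\lambda)=\sum_k\varphi_k(\lambda)(m_k+\alpha_k\xi_{jk}),\qquad\ell_j(\theta,\lambda)=\frac\mu2\|\theta\|^2-\langle Y_j(\lambda),\theta\rangle.$$

With bars denoting averages over $j$, we have $\theta^*=\bar Y/\mu$ and $\mathsf n_j=\bar Y-Y_j$.

Let $\mathcal E$ be the event that the Gram matrix of all the $U_k$ and $\xi_{jk}$ has norm at most $2$. Its probability tends to one as $d\to\infty$. On $\mathcal E$, Assumption 4.3 follows from Lemma C.1, because centering does not increase a mean square. Moreover,

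$$\|\bar Y(\lambda)\|^2\le4\sum_k(p_k+\alpha_k^2/N)\le37\mu^2r^2,$$

and likewise $\|\bar Y'(\lambda)\|^2\le37\pi^2\gamma^2\mu^2r^2$. So $\|\theta^*(\lambda)\|\le7r$, and the path has speed at most $22\gamma r\le\delta$. The instance is therefore admissible on $\mathcal E$.

**Tracking yields an estimate of the $m_k$.** Run the method on this random instance, stopping it after $n$ queries. Project its outputs onto $\mathcal B(0,7r)$, which does not increase the error on $\mathcal E$. The fourth moments of $\|\bar Y(\lambda)\|$ are bounded uniformly in $d$. So the mean squared error, averaged over the instance, is at most $r^2+o(1)$ at each grid point.

Let $\hat m_k=\frac\mu\gamma\sum_i\varphi_k(\lambda_i)\theta_i$. Bessel's inequality gives

$$\mathbb E\sum_k\|\hat m_k-m_k-\alpha_k\bar\xi_k\|^2\le\mu^2r^2+o(1).$$

Also $\mathbb E\sum_k\|\alpha_k\bar\xi_k\|^2\le\mu^2r^2/4$. By Minkowski's inequality, for large $d$,

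$$\mathbb E\sum_k\|\hat m_k-m_k\|^2\le3\mu^2r^2.\tag{7}$$

**Each query adds at most one to the trace of the precision.** Condition on the method's random seed. We let a query reveal all of $Y_j(\lambda)$, which determines the answer. In each of the $d$ coordinates, this is the inner product of $(\alpha_k\varphi_k(\lambda))_k$ with $(m_k/\alpha_k+\xi_{jk})_k$.

Each query is a function of earlier answers. By successive Gaussian conditioning, the posterior given the transcript is therefore the same as if the realized queries had been fixed in advance.

Let $P_j$ be the orthogonal projector onto the span of the vectors $(\alpha_k\varphi_k(\lambda))_k$ queried with index $j$. In each coordinate, the posterior covariance of $(m_k/\alpha_k)_k$ is $d^{-1}W^{-1}$, where

$$W=\operatorname{diag}(\alpha_k^2/p_k)+\sum_jP_j,\qquad\operatorname{tr}W\le\frac{S^2}{9\mu^2r^2}+n.$$

By the Cauchy–Schwarz inequality, the conditional risk of any estimator of the $m_k$ is at least

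$$\sum_k\alpha_k^2(W^{-1})_{kk}\ge\sum_k\frac{\alpha_k^2}{W_{kk}}\ge\frac{S^2}{\operatorname{tr}W}.$$

Comparing with (7) gives $n\ge2S^2/(9\mu^2r^2)\gtrsim n_r+I^2$.

### C.2 Hiding a Problem in Every Step

Window $i$ consists of the $\lambda$ with $u:=\gamma|\lambda-\lambda_i|<1/2$, for $i=1,\dots,\gamma$. On it, put

$$t=(1-4u)_+,\qquad\chi=\min\{1,2-4u\}.$$

Outside the windows, put $t=\chi=0$. Then $t$ is $4\gamma$-Lipschitz in $\lambda$, and $\chi=1$ wherever $t>0$.

Let $m\ge2$ be even. Each window independently receives uniformly random orthonormal vectors $v_1,\dots,v_m$. Each $k\le m$ also receives *owners*, in one of two ways. Either every sample owns $k$, and we set $N'=1$, or one independent uniform sample $j_k$ owns $k$, and we set $N'=N$. The losses in a window depend only on that window's data, and outside the windows they are not random.

**Lemma C.2.** *Let $0<c\le r/(h\sqrt m)$. Suppose that, for all large $d$, every realization is admissible, has $\|\theta_i^*\|\le h$, and satisfies the following in each window $i$.*

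1. *Let $s\le m$, and suppose $|\langle v_k,\theta\rangle|\le c\|\theta\|$ for all $k\ge s$. Then the answer to $(j,\theta,\lambda)$ is determined by the query, the vectors and owners with index below $s$, whether $j$ owns $s$, and, only if it does, $v_s$.*
2. *$\sum_{k>m/2}\langle v_k,\theta_i^*\rangle^2\ge16r^2$.*

*Then $n>\gamma N'm/128$.*

*Proof.* Suppose not, and put $n_0=N'm/64$. Some window $i$ receives at most $n_0/2$ queries in expectation. With probability at least $1/2$, it receives at most $n_0$. We may project $\theta_i$ onto $\mathcal B(0,h)$.

Define a simulated run with a counter $s$, initially $1$. It answers queries in window $i$ by the rule in condition 1, whether or not the inequalities hold. It increases $s$ whenever an owner of $s$ is queried there. It aborts after $m/2$ increases, or when more than $n_0$ queries are requested in the window.

Given the simulated history, each $v_k$ with $k\ge s$ is uniform on the unit sphere orthogonal to $v_1,\dots,v_{s-1}$. By Chebyshev's inequality, the inequalities of condition 1 fail at some query in the window, or at the output $\theta_i$, with probability at most $(n_0+1)m/(c^2(d-m))$. This is at most $1/8$ for large $d$. Otherwise the real and simulated runs agree until the simulation ends.

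Call an increase *quick* if it takes at most $N'/16$ queries in the window. The owner of $s$ is independent of the history when the counter reaches $s$, so each increase is quick with probability at most $1/16$. To make $m/2$ increases within $n_0$ queries, at least $m/4$ of them must be quick. By Markov's inequality, this has probability at most $1/8$.

With probability at least $1/4$, therefore, the simulation does not abort and $|\langle v_k,\theta_i\rangle|\le ch$ for all $k>m/2$. Condition 2 then gives $\|\theta_i-\theta_i^*\|\ge3r$. The mean squared error is at least $9r^2/4$, which contradicts (1). □

### C.3 The Conditioning Term

Take $N'=1$ and $m=2\lfloor\frac{\sqrt\kappa}4\log\frac h{32r}\rfloor$. Our hypotheses give $m\ge2$ and $m\gtrsim\sqrt\kappa\,\Lambda$. Let $\rho\in(0,1)$ solve $\rho+\rho^{-1}-2=16/\kappa$. Then $\log(1/\rho)\le4/\sqrt\kappa$, so $\rho^{m/2}\ge32r/h$.

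Put $F_v(\theta)=\frac12(|\langle v,\theta\rangle|-2c\|\theta\|)_+^2$. Let every $\ell_j$ equal

$$\mu\|\theta\|^2+\frac{\chi L}8\Big(F_{v_1}+\sum_{k<m}F_{v_k-v_{k+1}}+(1-\rho)F_{v_m}-ta\langle v_1,\theta\rangle\Big),$$

where $a>0$ is fixed below. The noise is zero.

Each $F_v$ is continuously differentiable, and piecewise twice differentiable along lines. Its Hessian is $vv^\top+O(c)$ where $F_v>0$, and $\nabla F_v(\theta)=vv^\top\theta+O(c\|\theta\|)$ everywhere. The second directional derivatives of $H$ thus lie between $2\mu-O(cmL)$ and $2\mu+L/2+O(cmL)$. Since $\kappa\ge5$, Assumption 4.1 holds for small $c$.

Each $F_v$ is homogeneous of degree two. So the minimizer is $tx^*$, where $x^*$ is the minimizer at $t=1$. For $c=0$, the optimality equations give $x^*=a\sum_k\rho^kv_k$. Choose $a$ so that this vector has norm $h/5$. Its component along $v_{m/2+1},\dots,v_m$ then has norm at least $h\rho^{m/2}/(5\sqrt2)$.

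By strong convexity, $x^*$ converges to this vector as $c\to0$, uniformly in $d$ and in the $v_k$. For small $c$ we therefore have $\|x^*\|\le h/4$, which gives Assumption 4.2. The same component has norm at least $h\rho^{m/2}/8\ge4r$, which is condition 2.

Under the hypothesis of condition 1, every term $F_v$ that involves some $v_k$ with $k>s$ vanishes together with its gradient. So condition 1 holds, and Lemma C.2 gives $n\gtrsim\gamma\sqrt\kappa\,\Lambda$.

### C.4 Several Passes per Step

Let $\omega\equiv2\sigma$ and $N'=N$. Let $m$ be the largest even integer not exceeding

$$\min\{\tfrac12\sqrt{\kappa-1},\ s_r/(1024N)\}.$$

If $m=0$, then $\gamma\min\{N\sqrt\kappa,s_r\}\lesssim\gamma n_r\lesssim I^2$, and Section C.1 suffices. So assume $m\ge2$.

Set $\eta=8rm^{-3/2}$, $\varepsilon=\eta/2$ and $G=2\mu m^2\eta=16\mu r\sqrt m$. With $\mathcal P=\{p\in\mathbb R^m_{\ge0}:\sum_kp_k\le1\}$, define

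$$\Psi(y)=\max_{p\in\mathcal P}\big(\langle p,y\rangle-\tfrac\varepsilon2\|p\|^2\big),\qquad\text{so that}\quad\nabla\Psi(y)=\Pi_{\mathcal P}(y/\varepsilon).$$

This function is convex and $1/\varepsilon$-smooth. The coordinates of its gradient have the form $(y_k/\varepsilon-\vartheta)_+$ for a common $\vartheta\ge0$, and they are at most one. Hence

$$\partial_k\Psi(y)=0\quad\text{whenever }y_k\le\max_ly_l-\varepsilon.\tag{8}$$

Put $c'=2c(B+h)$. Choose $\zeta\in C^1(\mathbb R)$ that vanishes on $[-c',c']$ and satisfies $0\le\zeta'\le1$ and $|\zeta(x)-x|\le2c'$. Define

$$y_k=\langle v_k,\theta\rangle+(2mt-k)\eta,\qquad\tilde y_k=\zeta(\langle v_k,\theta\rangle)+(2mt-k)\eta,$$

$$\Psi_k=\Psi(y_1,\dots,y_k,\tilde y_{k+1},\dots,\tilde y_m)\qquad(0\le k\le m).$$

Let $\varrho(\theta)$ be a fixed smooth cutoff that equals one on $\mathcal B(0,B+h)$ and vanishes outside $\mathcal B(0,2(B+h))$. The losses are

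$$\ell_j=\frac\mu2\|\theta\|^2+\chi\varrho\,G\Big(\Psi_0+N\sum_{k:\,j_k=j}(\Psi_k-\Psi_{k-1})\Big).$$

**The path.** Where $\varrho=1$, the average of the losses is $\frac\mu2\|\theta\|^2+\chi G\Psi(y)$. It is $\mu$-strongly convex, with smoothness constant at most $\mu(1+4m^2)\le L$. Substituting into the optimality equation shows that

$$\theta^*(\lambda)=-\frac{4m^2}{4m^2+1}\,\eta\sum_k(2mt-k)_+v_k.$$

This path has norm at most $16r$ and speed at most $64\gamma r\le\delta$. In particular, $\varrho=1$ on the tube. At $t=1$ every coefficient has magnitude at least $0.9m\eta$, which gives condition 2.

**The noise.** The argument of each $\Psi_k$ is within $2c'\sqrt m$ of $y$. So $\nabla(\Psi_k-\Psi_{k-1})$ is within $4c'\sqrt m/\varepsilon$ of $\partial_k\Psi(y)\,(1-\zeta'(\langle v_k,\theta\rangle))\,v_k$. Since $\nabla\Psi(y)\in\mathcal P$, small $c$ ensures

$$\sum_k\|\nabla(\Psi_k-\Psi_{k-1})\|\le2.$$

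The variance on the tube is thus at most $4NG^2=1024N\mu^2r^2m\le\sigma^2$.

**Condition 1.** Take $c$ so small that also $c'\le\eta/4$. Outside $\mathcal B(0,2(B+h))$ the answer is not random. Inside it, the hypothesis gives $|\langle v_k,\theta\rangle|\le c'$ for $k\ge s$, and both $\zeta$ and $\zeta'$ vanish at these values. So the values and gradients of $\Psi_0,\dots,\Psi_{s-1}$ depend only on $v_1,\dots,v_{s-1}$. Those of $\Psi_s$ depend also on $v_s$.

For $k>s$ we have $y_k,\tilde y_k\le y_s-\varepsilon$. By (8), $\Psi_k-\Psi_{k-1}$ then vanishes together with its gradient. This proves condition 1.

Lemma C.2 now gives $n\gtrsim\gamma Nm\gtrsim\gamma\min\{N\sqrt\kappa,s_r\}$. □

## D Proof of Corollary 5.1

For the upper bound, apply Theorem 4.7 with accuracy $r/2$, with $\gamma=\lceil2\delta/r\rceil$, and with $28\delta$ in place of $\delta$. The assumptions remain valid, we have $7r\le h\le14r\le B/8$, and the logarithmic prefactor is $O(1)$. The true path moves by at most $r/2$ in each step. Using $\theta_i$ throughout the $i$-th interval therefore gives accuracy $r$ everywhere.

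For the lower bound, apply Theorem 4.8 with $\gamma=\lfloor\delta/(200r)\rfloor$.

In both applications $\Lambda\asymp1$ and $\gamma\asymp\delta/r$. Write

$$I=\int_{1/\gamma}^2\psi(\delta u)u^{-3/2}\,du.$$

By the monotonicity properties of $\omega$, changing $\delta$, $r$ or $\gamma$ by a constant factor changes $I$ by at most a constant factor. It remains to evaluate $I$ and $R$.

(a) Here $I^2\asymp\gamma n_r$, and the last assertion of Theorem 4.8 matches $R$.

(b) Here $\psi(t)\asymp\sqrt{n_r}\min\{1,t/t_*\}$, where $t_*=\mu r\sqrt{n_r}/\bar L\ge r$. Integration gives $I^2\lesssim n_r\delta/t_*$, and the reverse inequality holds if $t_*\le\delta$. If $t_*>\delta$, the term $n_r$ dominates. Also $\omega(h)\lesssim\sqrt N\mu r$, so $R\lesssim I^2$.

(c) Again $R\lesssim I^2$. We have $I\asymp\sqrt{s_r}\int_{1/\gamma}^2u^{\beta-3/2}\,du$, and evaluating this integral gives the three cases. □
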